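\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xb}{\bar{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}

\title{Distribution-Free Universality of SGD with Weight Decay\\ for Logistic Loss on Two Layer Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that constant step-size SGD on the Frobenius norm regularized logistic loss of a fully connected depth-$2$ tanh or sigmoid net can match, with polynomial overhead, the classification guarantee of every algorithm that outputs depth-$2$ nets with polynomially bounded weights. The initialization is designed, but does not depend on the data. The data distribution on a finite grid is arbitrary, provided that neither label is very rare, and no noise or random features are added to it. The result holds for every batch size above a polynomial threshold, including full-batch gradient descent, with numbers of polynomially many bits. In particular, these nets learn parities in polynomial time, which statistical query algorithms cannot do. Earlier universality theorems needed deep nets wired like the algorithm being emulated. Our main idea is to use weight decay as a clock, so that the computation is laid out in training time instead of in depth.
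\end{abstract}

\section{Introduction}

Deep learning rests on the hope that one generic procedure, gradient descent on a neural net, can replace algorithms tailored to individual learning problems. A theory that supports this hope should make as few assumptions about the data as possible. That is difficult even for nets with one layer of activations.

Gopalani, Jha and Mukherjee \cite{gjm} study Stochastic Gradient Descent (SGD) on the regularized logistic loss of such nets, for arbitrary data. They show that this loss is a Villani function, and derive a convergence bound through a stochastic differential equation. The bound involves a Poincar\'e constant and the distance of the initial law from a Gibbs measure, both of which depend on the data. They ask for a direct analysis of the iterates and for guarantees on the classification error. They also point out that lower bounds such as \cite{goel} concern statistical query (SQ) algorithms, and so do not cover their algorithm.

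That observation raises the question of what their algorithm can in fact learn efficiently. Under cryptographic assumptions, no efficient method learns depth-$2$ nets on all distributions \cite{ks}. So the most that one can ask of SGD is that it succeed whenever some efficient method for learning such nets succeeds. We prove that it can.

\begin{theorem}[Informal Statement of Theorem \ref{thm:main}]
For every polynomial-time learning algorithm that outputs depth-$2$ nets with polynomially bounded weights, there are a depth-$2$ net of polynomial width, an initialization and hyperparameters with the following property. On every distribution in which neither label is very rare, polynomially many steps of SGD on the regularized logistic loss give a classification error at most $\epsilon$ above the margin error of that algorithm.
\end{theorem}

The forward pass of a depth-$2$ net cannot carry out the computation of a general algorithm. In our proof the regularizer makes up for the missing depth.

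\begin{lemma}[Informal Statement of Lemma \ref{lem:sim}]
Weight decay brings a saturated gate out of saturation at a step that can be fixed in advance. The gate then records the gradient of that step and saturates again. Gates timed in this way can evaluate a circuit, read a mini-batch and store a halfspace.
\end{lemma}

\paragraph{Organization.} Section \ref{sec:rel} reviews earlier work, and Section \ref{sec:main} states the results. Section \ref{sec:over} explains the method and introduces an idealized model of the dynamics. Section \ref{sec:proof} proves the main theorem, and Section \ref{sec:conc} lists open questions. The supporting lemmas are proved in Appendices \ref{app:sim} to \ref{app:small}.

\section{Related Work}\label{sec:rel}

\paragraph{Review of Guarantees for Arbitrary Data.} The analyses in \cite{gm,gjm} build on the diffusion approximation of \cite{shi}, and \cite{kjm} extends them to Langevin Monte Carlo. Their rates depend on isoperimetric constants of a Gibbs measure. General bounds on such constants, for instance those of \cite{cnz}, are exponential in a power of the inverse temperature. In the kernel regime, \cite{jlt} proves consistency for general distributions, at a cost governed by a complexity measure of the conditional law of the label. Recently, \cite{barzilai,clw} constructed particular classes that gradient methods learn under every input distribution more efficiently than any fixed feature map allows. None of these works compares SGD with arbitrary algorithms.

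\paragraph{Review of Lower Bounds.} Parities need exponentially many statistical queries or exponentially small tolerance \cite{blum}, and superpolynomial SQ bounds hold for depth-$2$ nets on Gaussian inputs \cite{goel}. With standard initializations, the observed cost of SGD on sparse parities is close to the SQ prediction \cite{barak}. Barzilai and Shamir \cite{bs} stress that the formal link between SQ algorithms and SGD is weak. They prove lower bounds for SGD itself from i.i.d.\ initializations.

\paragraph{Review of Universality Theorems.} The closest works are those of Abbe and Sandon \cite{as} and of Abbe, Kamath, Malach, Sandon and Srebro \cite{akmss}. The first shows that single-example SGD can emulate any polynomial-time learner. The second treats mini-batches and full batches. It shows that polynomially many bits of precision suffice for emulation at any polynomial batch size, whereas large batches with coarse precision are no stronger than statistical queries.

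In both works the net is a custom directed graph that contains the circuit of the learner as a subnetwork, and \cite{akmss} also uses a custom activation. Abbe and Sandon note that their result needs more than one hidden layer. We owe to these papers the plan of emulating a learner, the use of saturation to shield weights from updates, and the idea of recovering individual examples from batch statistics. Mirrored gates, which we use to cancel unwanted outputs, are a variant of the doubling trick in \cite{cob}. Computation by gradient descent was also studied in \cite{crw}, where the program is encoded in the sequence of examples.

To our knowledge, no distribution-free universality theorem was known for nets with a single hidden layer.

\section{Setup and Main Results}\label{sec:main}

Inputs lie in $\X=\{0,1,\dots,q\}^d$, so that $q=1$ is the Boolean cube. We write $\xb=(x,1)$ to provide the gates with biases, and put $Q=dq^2+1$. Then
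\begin{equation}\label{eq:ip}
\ip{\xb}{\xb'}\in\{1,\dots,Q\}\qquad\text{for all }x,x'\in\X .
\end{equation}
The net, the loss and the update rule are those of \cite{gjm}.

\begin{definition}[\textbf{SGD with Weight Decay on Depth-2 Nets}]\label{def:sgd}
Let $\sigma$ be $\tanh$ or the sigmoid. A net of width $p$ has fixed outer weights $a\in\R^p$ and trainable weights $W\in\R^{p\times(d+1)}$, and computes $f(x;a,W)=a^\top\sigma(W\xb)$. Let $(x_i,y_i)$, $i\le n$, be i.i.d.\ from a distribution $\D$ on $\X\times\{\pm1\}$. Let $\B_0,\B_1,\dots$ be subsets of $\{1,\dots,n\}$ of size $b$, chosen independently of the examples and of the initialization. With $\ell(z)=\log(1+e^{-z})$, the iterates are
\[
W^{k+1}=W^k-\frac sb\sum_{i\in\B_k}\nabla_W\,\ell\big(y_if(x_i;a,W^k)\big)-s\lambda W^k .
\]
\end{definition}

The batches may overlap in any way. Thus one-pass SGD, multi-pass SGD and full-batch gradient descent ($b=n$) are all included.

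\begin{definition}[\textbf{Learner}]
A learner of size $S\ge\max(d,q)$ is a Boolean circuit of size at most $S$ that is given $S$ labelled examples and random bits. It outputs, in fixed-point notation, a depth-$2$ net $h$ of width at most $S$ with all weights of both layers in $[-S,S]$.
\end{definition}

\begin{theorem}[\textbf{Universality of SGD on Depth-2 Nets for Arbitrary Distributions}]\label{thm:main}
There is an absolute constant $C$ for which the following holds. Take a learner of size $S$, an accuracy $\epsilon\in(0,\frac12)$ and a batch size $b\ge(S/\epsilon)^C$. Then there are $p,T\le b^C$, a scale $\kappa\ge b^{-C}$, numbers $s,\lambda>0$ with $s\lambda<1$, and a random initialization $(a,W^0)$ of width $p$ with $\|a\|_1\le b^C$. All of these can be generated from the learner in time $\poly(b)$, without access to data, and they have the following property.

For every $\D$ under which both labels have probability at least $\epsilon$, the run in Definition \ref{def:sgd} can be coupled with the output $h$ of the learner on i.i.d.\ examples from $\D$ so that, for an independent $(x,y)\sim\D$,
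\[
\Prob\Big[\,y f(x;a,W^T)\ \ge\ \kappa\,\big(y\,h(x)-\epsilon\big)\Big]\ \ge\ 1-\epsilon .
\]
In particular,
\begin{equation}\label{eq:err}
\Prob\big[\,yf(x;a,W^T)\le0\,\big]\ \le\ \Prob\big[\,y\,h(x)\le\epsilon\,\big]+\epsilon .
\end{equation}
This remains true if every iterate is rounded with entrywise error at most $1/s$, so the run takes polynomial time.
\end{theorem}

\emph{Firstly,} one law of the initialization serves all distributions. The learner may be designed for one input law or for all, and for clean or noisy labels. SGD inherits its guarantee on each distribution separately.

\emph{Secondly,} the examples are used as they are. They need not contain any independent or irrelevant coordinates, and the run can be deterministic once the initialization and the training set have been drawn.

\emph{Thirdly,} the conclusion is about margins up to the known factor $\kappa$, and hence about classification. We do not claim that the value of the logistic loss becomes small.

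\emph{Finally,} the theorem concerns the computational power of the algorithm, and its parameters are far from practice. The entries of $W^0$ and the step-size have polynomially many bits but can be exponentially large, and $1-s\lambda$ is inverse-polynomially small.

\subsection{Parities, and a Barrier to Lower Bounds}

\begin{corollary}\label{cor:par}
For all $d$ and $\epsilon$ there is a setting of the SGD in Definition \ref{def:sgd}, running in time $\poly(d,1/\epsilon)$, with the following property. For every $I\subseteq\{1,\dots,d\}$ and every law of $x\in\{0,1\}^d$ under which both values of $y=(-1)^{\sum_{j\in I}x^{(j)}}$ have probability at least $\epsilon$, the expected classification error of the last iterate is at most $\epsilon$.
\end{corollary}

\begin{proof}
Gaussian elimination finds a set $I'$ consistent with $\poly(d,1/\epsilon)$ examples. By a union bound over the $2^d$ sets, its expected error is at most $\epsilon/2$. The parity on $I'$ is a linear combination, with bounded coefficients, of $d+1$ threshold functions of $\sum_{j\in I'}x^{(j)}$. Steep gates approximate it within $1/2$. Apply \eqref{eq:err} with accuracy $\epsilon/2$.
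\end{proof}

The corollary covers all nonempty parities under the uniform distribution. So the SQ lower bound of \cite{blum} is false for this algorithm. The next corollary shows that any other unconditional lower bound would be hard to prove. Let $\mathrm{opt}(\D)$ be the infimum of $\Prob[y\,h(x)\le1]$ over depth-$2$ nets $h$ whose width and weights are bounded by $B$.

\begin{corollary}
If $\mathsf{NP}\subseteq\mathsf{P/poly}$, then some data-independent setting of the SGD in Definition \ref{def:sgd} runs in time $\poly(B,d,q,1/\epsilon)$ and has expected classification error at most $\mathrm{opt}(\D)+\epsilon$, for every $\D$ under which both labels have probability at least $\epsilon$.
\end{corollary}

\begin{proof}
Restrict the weights to a grid of inverse-polynomial mesh, so that rounding changes any net by at most $1/2$. Let $\hat h$ be a fixed numerical evaluation of $h$ with error at most $1/8$. Minimizing over the grid the number of examples with $y\hat h(x)\le1/4$ is an $\mathsf{NP}$ optimization problem, so by hypothesis it has polynomial-size circuits. By Hoeffding's inequality and a union bound, polynomially many examples give a minimizer with $\Prob[y\,h(x)\le1/8]\le\mathrm{opt}(\D)+\epsilon/2$. Apply \eqref{eq:err} with accuracy $\epsilon/4$.
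\end{proof}

\section{Overview of the Method}\label{sec:over}

We take $\sigma=\tanh$, and treat the sigmoid at the end of Appendix \ref{app:sim}. Put $\gamma=1-s\lambda$. The pre-activation $\pi_k(x)=\ip{w^k}{\xb}$ of a gate with outer weight $\alpha$ evolves by
\begin{equation}\label{eq:upd}
\pi_{k+1}(x)=\gamma\,\pi_k(x)+\frac{s\alpha}{b}\sum_{i\in\B_k}r_i\,\sigma'(\pi_k(x_i))\,\ip{\xb_i}{\xb},
\qquad r_i=\frac{y_i}{1+e^{y_if(x_i;a,W^k)}} .
\end{equation}
While $|\pi_k|\ge\log s$, the sum is negligible and the gate only decays. Once it has decayed far enough, it receives a large update. If $f$ is large and of constant sign at that step, only the examples of the opposite label contribute. By \eqref{eq:ip}, the update then has the same sign at every $x$, whatever the data are. The gate has recorded one bit.

The harder task is to give a gate a weight vector that the learner has computed. A gate with $\alpha>0$ can move only along nonnegative combinations of the vectors $y_i\xb_i$, so most targets $v$ cannot be reached. We aim instead for $v+\mu\theta$, where $\mu$ is small and $y\ip{\mu\theta}{\xb}$ is almost nonnegative on most examples. Such a gate is correct on almost all examples on which the target is correct. We take $\theta$ to solve a regularized logistic regression. Its optimality condition says that when the net computes $\ip{\theta}{\xb}$, the batch update points along $v+\mu\theta$. One step then stores that direction.

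The following model describes the behaviour that we need from the gates. A \emph{window} is a set $\{x\in\X:x^{(j)}=\nu\}$, for a coordinate $j$ and a value $\nu$. Each $x$ lies in exactly $d$ windows.

\begin{definition}[\textbf{Program}]\label{def:prog}
A program splits the steps $0,\dots,T-1$ into \emph{ticks}, each made of two consecutive steps, and single \emph{write steps}. It has an offset $\rho\in[0,1]$ and a list of components, each with a weight $\alpha>0$. Its value $F_k:\X\to\R$ at step $k\le T$ is $\rho$ plus the sum of the outputs of the components.

At a step $k$ of a tick, put $\xi_k=-\sgn F_k(0)$. The set $A_k$ of \emph{live} examples consists of the $i\in\B_k$ with $y_i=\xi_k$, and their residuals are $r_i=\xi_k$. At a write step, $A_k=\B_k$ and $r_i=y_i/(1+e^{y_iF_k(x_i)})$. There are three kinds of components.
\begin{enumerate}
\item A \emph{delay} $(t,k,e)$ has steps $t<k$ lying in ticks and a sign $e$. It outputs $\alpha e$ up to and including step $t$, then $\alpha\xi_t$ up to step $k-1$, then $0$ at step $k$, and $\alpha\xi_k$ afterwards. We allow $t=-1$, with $e$ in place of $\xi_t$.
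\item A \emph{latch} $(t,\Omega)$ has a step $t$ and a set $\Omega$ that is $\X$ or a window. It is triggered at the first step $k\ge t$ with a live example in $\Omega$. It outputs $0$ up to and including that step, and afterwards
\begin{equation}\label{eq:latch}
\alpha\,\one_\Omega(x)\,\sgn\sum_{i\in A_k,\ x_i\in\Omega}r_i\ip{\xb_i}{\xb}.
\end{equation}
\item A \emph{sensor} $(t,k,g,l)$ has steps $t,t+1$ lying in ticks, a tick $(k,k+1)$ with $k>t+1$, an affine function $g$ with integer coefficients and an integer $l\ge1$. It outputs $0$ up to and including step $t$. Put
\begin{equation}\label{eq:D}
D=\min_{i'\in A_k}\ \sum_{i\in A_t,\ g(x_i)=0}\ip{\xb_i}{\xb_{i'}} .
\end{equation}
If the sum is empty, so that $D=0$, the sensor outputs $0$ at step $t+1$ and $\alpha\xi_{t+1}$ afterwards. Otherwise it outputs $\alpha\xi_t$ at steps $t+1,\dots,k$. After that, if $D\le l$ it outputs $\alpha\xi_k$. If $D>l$ it outputs $0$ at step $k+1$ and $\alpha\xi_{k+1}$ afterwards.
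\end{enumerate}
The program has \emph{size at most $P$} if $T$, $bQ$, the number of components, every $l$ and every $\max_\X|g|$ are at most $P$, every weight is at least $1/P$, and the weights sum to at most $P^7$. A run is \emph{regular} if:
\begin{itemize}
\item[(R1)] at every step $k$ of a tick, $A_k\neq\emptyset$ and $-\xi_kF_k\ge2P^4$ on $\X$;
\item[(R2)] for every latch triggered at a write step, the sum in \eqref{eq:latch} has absolute value at least $2^{-P^4/4}$ at every $x\in\X$.
\end{itemize}
\end{definition}

\begin{lemma}[\textbf{SGD Executes Programs}]\label{lem:sim}
Let $P$ be a sufficiently large integer, $s=2^{P^4}$ and $\gamma=P^{-20}$. From a program of size at most $P$ with rational weights and offset, one can compute in polynomial time a net $(a,W^0)$ with at most $2P+1$ gates and $\|a\|_1\le P^7+1$ for which the following holds. On every sequence of batches whose run is regular,
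\[
|f(x;a,W^T)-F_T(x)|\le s^{-1/3}\qquad\text{for all }x\in\X ,
\]
even if each iterate is rounded with entrywise error at most $1/s$.
\end{lemma}

The proof is in Appendix \ref{app:sim}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

By Lemma \ref{lem:sim}, it suffices to design a program. We may assume that $1/\epsilon$ is an integer. We first put the output of the learner in a normal form, which is proved in Appendix \ref{app:small}.

\begin{lemma}\label{lem:stair}
Let $c=\epsilon/(6S)$. There are integers $m$ and $U\ge3$, both $\poly(S/\epsilon)$, such that from any output $h$ of the learner one can compute in polynomial time vectors $v_1,\dots,v_m$ with $\|v_j\|\le U$ and, for all $x\in\X$,
\[
|\ip{v_j}{\xb}|\ge1,\qquad\Big|h(x)-c\sum_{j=1}^m\sgn\ip{v_j}{\xb}\Big|\le\frac\epsilon2 .
\]
\end{lemma}

We fix the following constants, none of which depends on $b$:
\[
\delta=\frac{\epsilon}{12},\quad\mu=\frac{\delta}{mU^2},\quad\eta=\frac{\mu}{150Q^2},\quad\tau=\frac{\eta}{Q^2},\quad\kappa=\frac{\eta}{mc+1},\quad\Theta=\frac{3UQ}{\mu}.
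\]
Let $N$ be the least even integer with $\Lambda:=N\tau\ge2d\Theta+1/\eta$.

The program will have $\poly(b)$ steps and components, and these numbers will not depend on $P$. So $P=\poly(b)$ can be chosen last. We take it large enough for the size conditions of Definition \ref{def:prog}. We also take it larger than $4/(\kappa\epsilon)$, than $2$ plus the total weight of the latches in Step 4, and than $m\log(E+1)$, where $E=(d(q+1)+1)|\X|$. The sensors, and the latches that cancel them, will have weight $5P^4$. Hence the offset and the components other than delays contribute at most $5P^5+P$ to any $|F_k|$. Every delay will have weight at most $\Gamma:=6P^5$.

\paragraph{Step 1: Ticks evaluate circuits.} A \emph{wire} of strength $\omega\ne0$ from a tick $(t,t+1)$ to a later tick $(k,k+1)$ consists of two delays of weight $|\omega|$ with opposite signs $e$. Their pairs of steps are $(t,k+1)$ and $(t+1,k)$ if $\omega>0$, and $(t,k)$ and $(t+1,k+1)$ if $\omega<0$. A \emph{constant wire} consists of the delays $(-1,k,-\sgn\omega)$ and $(-1,k+1,\sgn\omega)$. Every tick will receive at least one wire of strength $\pm\Gamma$.

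We claim that $\xi_{k+1}=-\xi_k$ in every tick $(k,k+1)$. Suppose that this holds for the earlier ticks. Then the wires that neither start nor end at this tick output $0$ during it.

At step $k$, a wire that starts here outputs $0$. A wire that ends here outputs $\omega\xi_t$, or $\omega$ if it is constant. At step $k+1$, a wire that starts here outputs $0$ or $2|\omega|\xi_k$, and a wire that ends here outputs $|\omega|\xi_k$. Therefore
\[
\xi_kF_{k+1}\ge\Gamma-5P^5-P\ge2P^4 .
\]
This proves the claim, and the inequality in (R1) for second steps. It also follows that all wires output $0$ at write steps and at step $T$.

Call $\xi_k$ the \emph{bit} of the tick. An \emph{ordinary} tick receives one or three wires, all of strength $\pm\Gamma$. Their sum has absolute value at least $\Gamma$, so it determines the bit, and the inequality in (R1) holds at the first step as well. The bit can thus be made a constant, a copy of an earlier bit, or the majority of three earlier bits or constants, with any negations. So ordinary ticks can evaluate any Boolean circuit on earlier bits. The random bits of the circuit are supplied by constant wires with random signs, and are part of the initialization.

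\paragraph{Step 2: Reading the data.} The first tick has $\xi_0=+1$. So $A_0$ consists of the positive examples of $\B_0$, and $A_1$ of the negative examples of $\B_1$.

\begin{lemma}\label{lem:read}
There is a random initial segment of a program, with $\poly(b)$ ticks and components, such that the following holds whenever every batch contains both labels. Condition (R1) holds in the segment. After it, the outputs of its sensors and latches sum to zero. With probability at least $1-2\delta$, a circuit of size $\poly(b)$ recovers from its bits and its randomness the examples in $A_0$ and $A_1$, with their multiplicities.
\end{lemma}

The proof is in Appendix \ref{app:read}. Let $\hat\D$ give mass $1/b$ to each of these examples, and let $\hat\E$ denote integration against it. The total mass of $\hat\D$ is at most $2$.

\paragraph{Step 3: Planning.} Ordinary ticks now perform three computations.

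\emph{(i) Running the learner.} Draw $S$ independent labels, each positive with probability $\hat p=|A_0|/b$. For each, pick uniformly an unused example with that label from $A_0\cup A_1$. Run the learner on these examples, and compute $v_1,\dots,v_m$ by Lemma \ref{lem:stair}.

\emph{(ii) Sorting the windows.} Call a label $y$ \emph{present} in a window $\Omega$ if $\hat\D(\Omega\times\{y\})\ge3\eta$. Call a window \emph{mixed}, \emph{pure} or \emph{empty} according as two labels, one or none are present in it. Let the \emph{core} $K$ be the set of $x$ all of whose windows are mixed. It is a product set. Call $(x,y)$ \emph{exceptional} if $y$ is not present in some window containing $x$. Call it \emph{easy} if it is not exceptional and $x\notin K$. An easy example lies in no empty window and in at least one pure window, and all its pure windows have its label.

\emph{(iii) Solving the regressions.} For each $j\le m$, consider
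\[
\Phi_j(\theta)=\hat\E\big[\one_K(x)\,\ell(y\ip{\theta}{\xb})\big]+\tfrac12\|v_j+\mu\theta\|^2 .
\]
This function is $\mu^2$-strongly convex and $Q$-smooth, and $\Phi_j(0)\le U^2-1$. Rounding to the grid $(2d\tau\Z)^{d+1}$ moves a point by at most $\eta$. So gradient descent and rounding find, in polynomial time, a grid point $\theta_j$ within $\mu/(6Q^2)$ of the minimizer. Then $\Phi_j(\theta_j)\le U^2$ and $\|\nabla\Phi_j(\theta_j)\|\le\mu/(6Q)$. Since $\ell(z)\ge\max(0,-z)$, the first bound gives
\begin{equation}\label{eq:hinge}
\|\theta_j\|\le3U/\mu,\qquad\hat\D\big\{x\in K,\ y\ip{\mu\theta_j}{\xb}<-\tfrac13\big\}\le3\mu U^2 .
\end{equation}
The second bound gives, for all $x\in\X$,
\begin{equation}\label{eq:stat}
\big|\ip{\hat G_j-\mu(v_j+\mu\theta_j)}{\xb}\big|\le\frac\mu6,\qquad\text{where }\ \hat G_j=\hat\E\Big[\frac{\one_K(x)\,y\,\xb}{1+e^{y\ip{\theta_j}{\xb}}}\Big].
\end{equation}

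\paragraph{Step 4: Writing.} For a window $\Omega=\{x^{(i)}=\nu\}$ put $\theta[\Omega]=\nu\,\theta^{(i)}+\theta^{(d+1)}/d$. Then $\ip{\theta}{\xb}=\sum_\Omega\theta[\Omega]\one_\Omega(x)$. Each $\theta_j[\Omega]$ is a multiple of $2\tau$ of absolute value at most $\Theta$. Put $\theta_0=\theta_{m+1}=0$.

The program ends with $m+1$ rounds. In round $j$, each window $\Omega$ is given $N$ latches of weight $\tau$. The starting step of each is the first step of an ordinary tick of its own. The circuit chooses the $N$ bits of these ticks as follows.
\begin{itemize}
\item If $\Omega$ is mixed, the bits sum to $(\theta_j[\Omega]-\theta_{j-1}[\Omega])/\tau$. This is an even integer of absolute value at most $N$.
\item If $\Omega$ is pure, all the bits equal the label that is present.
\item If $\Omega$ is empty, all the bits are $+1$.
\end{itemize}
For $j\le m$, the round closes with a write step $k_j$, which has a latch $(k_j,\X)$ of weight $\kappa c$. From then on this latch outputs
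\[
\kappa c\,\sgn\ip{G_j}{\xb},\qquad\text{where }\ G_j=\frac1b\sum_{i\in\B_{k_j}}r_i\xb_i .
\]
The offset $\rho$ is drawn uniformly from the multiples of $1/s$ in $[0,1/P]$. Its only purpose is the next lemma, proved in Appendix \ref{app:small}.

\begin{lemma}\label{lem:ties}
Fix batches that all contain both labels, and fix all randomness of the program other than $\rho$. Then (R2) fails with probability at most $\delta$.
\end{lemma}

\paragraph{Step 5: All batches are representative.} Let $\mathcal H$ consist of the functions $\one_{K'}(x)\one[y=y']\varphi(x,y)$. Here $K'$ is any product set, $y'=\pm1$, and $\varphi$ is one of
\[
1,\qquad\one\big[y\ip{\mu\theta}{\xb}<-\tfrac13\big],\qquad\frac{\xb^{(i)}}{1+e^{y\ip{\theta}{\xb}}}\quad(i\le d+1),
\]
for a grid point $\theta$ with $\|\theta\|\le3U/\mu$. Then $\log|\mathcal H|=\poly(S/\epsilon)$. Let $\mathcal G$ be the event that every function in $\mathcal H$ has, on every batch, an average within $\eta$ of its mean under $\D$. Each batch is an i.i.d.\ sample of size $b$, so Hoeffding's inequality gives
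\[
\Prob[\mathcal G^c]\le2T|\mathcal H|e^{-2b\eta^2/q^2}\le\delta
\]
when $C$ is large. On $\mathcal G$ we have the following.
\begin{itemize}
\item Every batch has at least $(\epsilon-\eta)b\ge S$ examples of each label. So (R1) holds.
\item A label present in a window occurs there in every batch. So each latch on a mixed or pure window is triggered at its starting step, and adds $\tau\one_\Omega$ times the chosen bit.
\item There are at most $4Q$ pairs $(\Omega,y)$. So exceptional examples have mass at most $20Q\eta\le\delta$, under $\D$ and in every batch.
\end{itemize}

Next consider the sample of Step 3(i), defined from the true $A_0$ and $A_1$. Condition on the index sets and on all labels. The inputs in $A_0$ and $A_1$ are then independent, with the class-conditional laws of $\D$. If both sets have at least $S$ elements, the sample is therefore i.i.d.\ from $\D$ with its probability $p_+$ of a positive label replaced by $\hat p$. So its law is within total variation distance $\delta+S\,\E|\hat p-p_+|\le\delta+S/\sqrt b$ of $\D^{S}$. Using finitely many random bits adds at most $\delta$. Hence we can couple the run with an output $h$ of the learner on true i.i.d.\ examples, so that $h$ equals the net learned from this sample except with probability $3\delta$.

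\paragraph{Step 6: The stored halfspaces.} Assume that $\mathcal G$ and (R2) hold, and that the reading and the coupling succeed. This has probability at least $1-7\delta$.

At step $k_j$, the latches of a mixed window $\Omega$ sum to $\theta_j[\Omega]\one_\Omega$. Those of a pure window sum to $j\Lambda\one_\Omega$ times its label. The offset and the latches of earlier write steps contribute at most $1/P+\kappa mc\le\eta$ in absolute value.

On the core, $F_{k_j}$ is thus within $\eta$ of $\ip{\theta_j}{\xb}$, and the residual is within $\eta$ of the one in the definition of $\hat G_j$. On easy examples, $yF_{k_j}\ge\Lambda-d\Theta-1\ge1/\eta$, so $|r_i|\le\eta$. On exceptional examples, $|r_i|\le1$. Replacing $\hat\E$ by the average over $\B_{k_j}$ changes each coordinate of $\hat G_j$ by at most $4\eta$. Using \eqref{eq:ip} and $\|\xb\|_1\le Q$, we obtain
\[
|\ip{G_j-\hat G_j}{\xb}|\le(\eta+20Q\eta+4\eta)\,Q\le\mu/6 .
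\]
Together with \eqref{eq:stat}, this gives
\[
\Big|\tfrac1\mu\ip{G_j}{\xb}-\ip{v_j}{\xb}-\ip{\mu\theta_j}{\xb}\Big|\le\tfrac13\qquad\text{for all }x\in\X .
\]
If $y\ip{v_j}{\xb}>0$, then $y\ip{v_j}{\xb}\ge1$. It follows that
\begin{equation}\label{eq:dom}
y\ip{\mu\theta_j}{\xb}\ge-\tfrac13\quad\Longrightarrow\quad y\sgn\ip{G_j}{\xb}\ \ge\ y\sgn\ip{v_j}{\xb}.
\end{equation}

Now draw the test example. It is exceptional with probability at most $\delta$. By \eqref{eq:hinge} and $\mathcal G$, the probability that it lies in the core and violates the premise of \eqref{eq:dom} for some $j$ is at most $m(3\mu U^2+2\eta)\le4\delta$. Suppose that neither happens.

After round $m+1$, the latches of each mixed window sum to zero. If $x\in K$, then Lemma \ref{lem:sim}, \eqref{eq:dom} and Lemma \ref{lem:stair} give
\[
yf(x;a,W^T)\ \ge\ \kappa c\sum_{j=1}^m y\sgn\ip{v_j}{\xb}-\frac2P\ \ge\ \kappa\big(y\,h(x)-\epsilon\big).
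\]
If the example is easy, then $yf(x;a,W^T)\ge\Lambda-1\ge1\ge\kappa|h(x)|$. The total probability of failure is at most $12\delta=\epsilon$. \qed

\section{Conclusion}\label{sec:conc}

With a suitable initialization and hyperparameters, SGD with weight decay on a depth-$2$ net is as strong a classifier as any efficient algorithm that outputs such nets with polynomially bounded weights and an inverse-polynomial margin. This holds distribution by distribution. Restricting the architecture to one fully connected hidden layer with a standard activation is therefore not enough to keep SGD within the SQ model. A lower bound must also use the initialization, the hyperparameters or the precision.

Several questions remain. Our write step needs a large batch, and we do not know whether the theorem holds for $b=1$. We do not know whether it holds with a polynomially bounded step-size, without weight decay, or when the outer layer is also trained. It would also be of interest to achieve $\kappa=1$ and to control the logistic loss itself. The obstacle is that the halfspaces already stored would then disturb the later write steps.

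\appendix

\section{Proof That SGD Executes Programs (Lemma \ref{lem:sim})}\label{app:sim}

Put $M=\log s=P^4\log2$. We use the bounds
\[
e^{-2|z|}\le\sigma'(z)\le4e^{-2|z|},\qquad|(\log\sigma')'|\le2,\qquad1-|\sigma(z)|\le2e^{-2|z|}.
\]
We prove by induction on $k$ that $|f(\cdot\,;a,W^k)-F_k|$ is at most $1$ at the steps of ticks, and at most $s^{-1/3}$ at write steps and at step $T$. Assume this for all earlier steps. At those belonging to ticks, (R1) gives $|f|\ge2M$. So the true residual is within $s^{-2}$ of $\xi_k$ on live examples, and within $s^{-2}$ of $0$ on the others. At write steps it is within $s^{-1/3}$ of the residual of the program. We use three consequences.

\emph{Negligible terms.} If example $i$ is not live, or if $|\pi_k(x_i)|\ge M$, then $s|r_i|\sigma'(\pi_k(x_i))\le4/s$. Such terms of \eqref{eq:upd}, together with all rounding errors, add at most $5P^8/s$ to $\pi$ in a step. Because of the factor $\gamma$, their accumulated contribution is always below $s^{-1/2}$. An error of this size changes $\sigma'$ by a factor $1\pm3s^{-1/2}$. This also covers rounding the initial weights below to multiples of $1/s$.

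\emph{Locking.} Call a gate \emph{locked} once $|\pi_k|\ge e^{P^2}$ on $\X$. Since $\gamma^Te^{P^2}\ge2M$, all its later updates are negligible. Its pre-activation keeps its signs and stays above $M$ in absolute value up to step $T$.

\emph{Recording.} Suppose that a gate has outer weight at least $1/(2P)$, and that $|\pi_k|\le1/2$ on $\X$ at a step $k$ of a tick. There is a live example, and by \eqref{eq:ip} all live terms have the sign $\xi_k$. So $\xi_k\pi_{k+1}\ge s/(8P^2)-1$ on $\X$, and the gate is locked with sign $\xi_k$.

The offset is realized by one gate with outer weight $\rho$ and $\pi_0\equiv2e^{P^2}$.

\subsection*{Delays}

A delay $(t,k,e)$ with $t\ge0$ is one gate with outer weight $\alpha$ and
\[
\pi_0\equiv e\,\beta\,\gamma^{-t},\qquad\text{where }\beta>0\text{ solves }\ s\alpha\,\sigma'(\beta)=\gamma^{\,t-k+3/2}.
\]
The bounds on $\sigma'$ give $|\beta-M/2|\le P^2$. Before step $t$ we have $|\pi|\ge\beta/\gamma-1\ge M$. At step $t$ we have $\pi_t=e\beta\pm s^{-1/2}$. So the update at step $t$ adds $\xi_t\gamma^{t-k+3/2}V(x)$, where $1/(2b)\le V(x)\le2Q$ by \eqref{eq:ip}. For $t<k'\le k$ it follows inductively that
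\[
\pi_{k'}(x)=\xi_t\,\gamma^{\,k'-k+1/2}\,V(x)\pm P^{-15}.
\]
For $k'<k$ this has sign $\xi_t$ and absolute value at least $P^9/2-1\ge M$. For $k'=k$ it has absolute value at most $3P^{-9}$. So the gate then records $\xi_k$.

For $t=-1$, take $\pi_0\equiv e\,\gamma^{1/2-k}$. The last display then holds with $V=1$ and with $e$ in place of $\xi_t$.

\subsection*{Latches}

Let $g(x)=x^{(j)}-\nu$ if $\Omega$ is the window $\{x^{(j)}=\nu\}$, and $g=0$ if $\Omega=\X$. A latch $(t,\Omega)$ consists of two gates, each with outer weight $\alpha/2$, with
\[
\pi_0(x)=\pm\,\gamma^{-t}\big(\gamma^{1/2}+s^2g(x)\big).
\]
Off $\Omega$, the decayed initial term always exceeds $s^2\gamma^T/2$ in absolute value, while all updates together contribute at most $2sP^8$. So there the two pre-activations stay above $e^{P^2}$ in absolute value, with opposite signs.

On $\Omega$, before step $t$, the pre-activations have absolute value at least $\gamma^{-1/2}-1\ge M$. From step $t$ until the latch is triggered, no live example lies in $\Omega$. So all updates before the triggering step $k$ are negligible, and $\pi_{k'}$ is within $s^{-1/2}$ of $\pm\gamma^{k'-t+1/2}$ on $\Omega$ for $k'\le k$. The two outputs therefore cancel up to $\alpha s^{-1/2}$. The same holds through step $T$ if the latch is never triggered.

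Since $\sigma'$ is even, at step $k$ each of the two gates receives the update
\[
\frac{s\alpha}{2b}\,\sigma'\big(\gamma^{k-t+1/2}\big)\Big(\sum_{i\in A_k,\ x_i\in\Omega}r_i\ip{\xb_i}{\xb}\ \pm\ 2Ps^{-1/3}\Big),
\]
where the $r_i$ are the residuals of the program. The factor $\sigma'$ is at least $1/2$. The sum has absolute value at least $1$ in a tick, and at least $s^{-1/4}$ at a write step, by (R2). So both gates are locked, and on $\Omega$ they have the sign in \eqref{eq:latch}.

\subsection*{Sensors}

A sensor $(t,k,g,l)$ consists of two gates, each with outer weight $\alpha/2$, with
\[
\pi_0(x)=\pm\,\gamma^{-t}\big(\beta+2Mg(x)\big),\qquad\text{where }\ \frac{s\alpha}{2b}\,\sigma'(\beta)=\gamma^{\,t-k+1}\frac{M}{2l+1}.
\]
Again $|\beta-M/2|\le P^2$. All updates before step $t$ are negligible, and the two outputs cancel up to $\alpha s^{-1/2}$ through step $t$. At step $t$ we have $|\pi_t|\ge M$ wherever $g\ne0$. So only live examples with $g(x_i)=0$ matter.

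If there is no such example, then $|\pi_{t+1}|\le P^{-14}$, and both gates record $\xi_{t+1}$.

Otherwise let $V(x)=\sum_{i\in A_t,\,g(x_i)=0}\ip{\xb_i}{\xb}$, which is an integer in $[1,P]$. For $t<k'\le k$, both gates have
\[
\pi_{k'}(x)=\xi_t\,\gamma^{\,k'-k}\,\frac{M\,V(x)}{2l+1}\,\big(1\pm4s^{-1/2}\big)\pm P^{-14}.
\]
This has sign $\xi_t$. Its absolute value is at least $M$ for $k'<k$, and at least $P^2$ for $k'=k$. Note that $D=\min_{i'\in A_k}V(x_{i'})$.

If $D\le l$, then some live example at step $k$ has $|\pi_k|\le\frac M2-\frac{M}{4l+2}+1$. For this example, $s\sigma'(\pi_k)\ge e^{M/(2l+1)-2}\ge e^{P^3/5}$. All live terms have the same sign, so both gates are locked with sign $\xi_k$.

If $D\ge l+1$, then every live example has $|\pi_k|\ge\frac M2+\frac M{4l+2}-1$, and so $s\sigma'(\pi_k)\le e^{-P^2}$. Then $|\pi_{k+1}|\le P^{-14}$, and both gates record $\xi_{k+1}$.

\subsection*{Closing the Induction}

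At a step of a tick, each component is within $3P^{-9}\alpha$ of its prescribed output. The total error is therefore below $1$. At write steps and at step $T$, every gate of a delay or a sensor has $|\pi|\ge M$, and each latch has error at most $\alpha s^{-1/2}$. The total error is then at most $(P^7+1)s^{-1/2}\le s^{-1/3}$. \qed

\paragraph{Sigmoid gates.} The sigmoid equals $\frac12+\frac12\tanh(z/2)$. So the sigmoid net $(2a,2W)$ computes the $\tanh$ net $(a,W)$ plus the constant $\sum_ja_j$. With step-size $4s$ and regularizer $\lambda/4$, the halved pre-activations obey \eqref{eq:upd}. Add one gate with outer weight $-\sum_ja_j$ and constant initial pre-activation $4e^{P^2}$. It is locked, and cancels the constant up to $2P^7s^{-2}$. The induction above is unchanged.

\section{Reading a Mini-Batch (Lemma \ref{lem:read})}\label{app:read}

The segment begins with two ordinary ticks whose bit is $+1$. It has $J$ sensors, all of weight $\alpha=5P^4$. At any step, the sum of their outputs is a constant function $\alpha Z$, where $Z$ is an integer with $|Z|\le J$.

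\paragraph{Measuring $Z$.} A \emph{probe} is a tick with three constant wires, of strengths $\Gamma$, $-\Gamma$ and $\alpha(j+\frac12)$, for an integer $j$ with $|j|\le J$. All probes come before any latch starts. So at the first step of a probe, $F=\alpha(Z+j+\frac12)+\rho$. This has absolute value at least $2P^4$, as (R1) requires, and the bit tells whether $Z+j\ge0$. A block of $2J+1$ probes therefore determines $Z$, provided that no sensor changes during the block.

\paragraph{Queries.} A \emph{query} is a pair $(t,g)$, where $t$ is a step whose sign $\xi_t$ is fixed in advance. We give it a later ordinary tick $(k,k+1)$ of its own, with $\xi_k=-\xi_t$, and call $k$ its \emph{answer step}. We include the sensors $(t,k,g,l)$ for $l=1,\dots,bQ$, and measure $Z$ just before and just after this tick.

Let $D\in\{0,\dots,bQ\}$ be as in \eqref{eq:D}. If $D=0$, none of these sensors changes across the tick. Otherwise exactly $bQ-D+1\ge1$ of them change from $\xi_t$ to $-\xi_t$, and the rest end at $\xi_{k+1}=\xi_t$. So their total change determines $D$.

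For $z$ uniform in $\{1,\dots,R\}^d$ and $x\ne x'$, we have $\Prob[\ip{z}{x}=\ip{z}{x'}]\le1/R$. We use this in two groups of queries.

\emph{Counting queries.} Draw $z$ with $R=b^2/\delta$. Make the queries $(t,\ip{z}{x}-u)$ for $t\in\{0,1\}$ and all integers $0\le u\le Rdq$. Except with probability $\delta$, the map $x\mapsto\ip{z}{x}$ is injective on the distinct inputs in $A_0$, and on those in $A_1$. Let $\mathcal T$ consist of the steps $0$ and $1$ and the answer steps of these queries.

\emph{Listing queries.} Draw $z'$ with range $R'=|\mathcal T|b^2/\delta$. For every $t\in\mathcal T$, every integer $0\le u\le R'dq$ and every window $\{x^{(j)}=\nu\}$, make the query $(t,g)$ with
\[
g(x)=(q+1)\big(\ip{z'}{x}-u\big)+x^{(j)}-\nu .
\]
On $\X$, this function vanishes exactly when $\ip{z'}{x}=u$ and $x^{(j)}=\nu$. These queries are answered after all the counting queries. Except with probability $\delta$, the map $x\mapsto\ip{z'}{x}$ is injective on the distinct inputs in $A_t$, for every $t\in\mathcal T$.

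Sensors change only as a result of steps in the first two ticks or in answer ticks. So $Z$ is constant during every block of probes.

\paragraph{Decoding.} Across the answer tick of a listing query, only its own sensors change. So we learn whether its $D$ is zero. When $z'$ is injective as above, this gives every coordinate of every input in $A_t$, for all $t\in\mathcal T$, though without multiplicities.

Across the answer tick $(k,k+1)$ of a counting query, the only other sensors that change are those of the listing queries with $t=k$. Each goes from $0$ to $\xi_k$ if its $D$ is nonzero, and to $-\xi_k$ otherwise. These changes are already known, and we subtract them. So we learn $D$ for every counting query. For $t\in\{0,1\}$ and an input $x$ in $A_t$, the query with $u=\ip{z}{x}$ has
\[
D=(\text{multiplicity of }x\text{ in }A_t)\cdot\min_{i'\in A_k}\ip{\xb}{\xb_{i'}} .
\]
The minimum is positive, and it is known because the inputs in $A_k$ have been listed. This gives the multiplicity.

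\paragraph{Cancelling the sensors.} After the last query, every sensor outputs $\pm\alpha$, and $Z$ has been measured. We add $J$ latches with $\Omega=\X$ and weight $\alpha$. Each starts at the first step of an ordinary tick of its own, and a circuit chooses the bits of these ticks to sum to $-Z$. The numbers of ticks and components, and the values of the functions $g$, are all $\poly(b)$ and do not depend on $P$. \qed

\section{Proofs of Lemmas \ref{lem:stair} and \ref{lem:ties}}\label{app:small}

\begin{proof}[Proof of Lemma \ref{lem:stair}]
Pad $h$ with zero terms so that it has exactly $S$ terms. Each term is a monotone, $S$-Lipschitz function of its pre-activation, with values in $[-S,S]$. Round the inner weights to multiples of $1/R$, where $R=SQ/c$. This changes each term by at most $c$. The term is now a monotone function of an affine function $L(x)$ with polynomially bounded integer coefficients. Tabulate a monotone approximation $\psi(L)$ of it with error at most $c$ and values in $[-S,S]$.

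Put $N_0=S/c$ and $z_l=(2l-1-N_0)c$. For $|z|\le S$, with $\sgn0=1$,
\[
\Big|z-c\sum_{l=1}^{N_0}\sgn(z-z_l)\Big|\le c .
\]
By monotonicity, $\sgn(\psi(L(x))-z_l)$ equals $\sgn(\pm(2L(x)-o))$ for an odd integer $o$ of polynomial size. The affine function $\pm(2L(x)-o)$ takes only odd values, and we let it be one of the $\ip{v_j}{\xb}$. This gives $m=SN_0$ vectors, and the total error is at most $3cS=\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ties}]
The bits of the ticks do not depend on $\rho$. So the outputs of the components depend on $\rho$ only through the signs of the sums in \eqref{eq:latch} at earlier write steps. At each write step there are at most $E$ such sums, one for each pair $(\Omega,x)$ such that $\Omega$ contains an example of the batch.

Consider an interval of values of $\rho$ on which all earlier signs are constant. On it, the value $F$ at the current write step is $\rho$ plus a fixed function. Also $|F|\le P$, because the wires output $0$ and the sensors have been cancelled. For either label,
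\[
\frac{\partial r_i}{\partial\rho}=-\frac{e^{F(x_i)}}{(1+e^{F(x_i)})^2}\le-\frac{e^{-P}}4 .
\]
By \eqref{eq:ip}, each of the sums has derivative at most $-e^{-P}/4$. So it has at most one zero in the interval. Its absolute value is below $s^{-1/4}$ only on a subinterval of length at most $8e^Ps^{-1/4}$, which we call bad.

The zeros split the interval into at most $E+1$ intervals for the next write step. Over the $m$ write steps there are therefore at most $(E+1)^m\le e^P$ bad subintervals, and (R2) holds outside them. The offset is uniform on at least $s/P$ points with spacing $1/s$. It lies in a bad subinterval with probability at most
\[
Pe^P\big(8e^Ps^{-1/4}+s^{-1}\big)\le\delta .\qedhere
\]
\end{proof}

\end{document}
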